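# Tuning-Free Decentralized Sum-of-Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a network of $m$ agents, each holding $n$ possibly nonconvex components, that minimizes a convex composite objective. For condition number $\kappa$ and spectral gap $\gamma$, the PMGT-KatyushaX method of Liu and Low (2024) spends $O(n+n^{3/4}\sqrt\kappa)$ gradient calls per agent and $\tilde O((\sqrt n+n^{1/4}\sqrt\kappa)/\sqrt\gamma)$ communication rounds per halving of the error. It must be told the constants of the problem. We give an algorithm that is told none of them and spends $O(n+\sqrt\kappa+n^{3/4}m^{-1/4}\sqrt\kappa)$ calls and $O(D\sqrt\kappa)$ rounds, where $D=O(\log m/\sqrt\gamma)$ is the diameter. Learning the constants costs only an additive logarithmic number of data passes and averaging steps. The communication bound holds on every run. The same algorithm handles objectives that are not strongly convex, and on strongly convex ones its asymptotic rate depends only on the constants near the solution.

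## 1 Introduction

When data are spread over a network, an optimization method consumes two resources: local computation and communication between neighbors. We consider both for the problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+\psi(x),\qquad f=\frac1m\sum_{i=1}^mf_i,\qquad f_i=\frac1n\sum_{j=1}^nf_{i,j}.\tag{1}$$

Agent $i$ owns $f_i$. The functions $f$ and $\psi$ are convex, whereas $f_i$ and $f_{i,j}$ need not be. The standard example is the shift-and-invert subproblem of PCA.

Liu and Low (2024) gave the first accelerated decentralized stochastic method for (1). Their main theorem has three limitations.

(i) The communication bound grows polynomially with $n$. They leave its improvement as an open problem.

(ii) The number of stochastic first-order oracle (SFO) calls per agent does not decrease with $m$.

(iii) The method is tuned with global smoothness and strong convexity constants. These may be pessimistic and are rarely known. In PCA, strong convexity is governed by the unknown eigengap.

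The third limitation is delicate when two resources must be controlled together. The usual remedy interleaves copies of a method with different parameters, but here the right batch size is itself unknown. If the copies receive equally many rounds, those with large batches waste computation. If they receive equally many SFO calls, those with small batches waste rounds. Either loss can be polynomial.

In this paper, we remove all three limitations with one algorithm, Certified Accelerated Variance Reduction (CAVR). Its inner routine attempts a proximal step and checks the result exactly. After a failure, the routine determines whether curvature or sampling noise should be blamed. The outer loop can therefore adjust its step size, batch size and restart length separately. The resulting terms that depend on the condition number match known lower bounds up to constants. To our knowledge, such a tuning-free guarantee for (1) is new even on a single machine.

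**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 presents the inner routine, and Section 5 presents CAVR and the main theorem. Section 6 outlines the proof and Section 7 concludes. Complete proofs are in the appendix.

## 2 Related Work

### 2.1 Decentralized First-Order Methods

**Convex components.** Accelerated variance-reduced methods include ADFS (Hendrikx, Bach and Massoulié 2021), CESAR (Liu, Chen and Luo 2024) and DCatalyst (Cao, Chen and Scutari 2025). Kuruzov, Scutari and Gasnikov (2024) give a parameter-free method that uses full gradients of strongly convex local losses. These guarantees do not cover (1).

**Nonconvex components.** Mudag (Ye et al. 2023) permits nonconvex $f_i$ and has nearly optimal communication, but it makes a full pass in every iteration. PMGT-SVRG and PMGT-KatyushaX, as analyzed by Liu and Low (2024), are the closest earlier work. Table 1 compares the bounds.

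| Method | SFO calls per agent | Rounds | Needs the constants |
|---|---|---|---|
| Mudag | $n\sqrt\kappa$ | $\sqrt{\kappa/\gamma}$ | yes |
| PMGT-SVRG | $n+\sqrt n\,\kappa$ | $(\sqrt n+\kappa)/\sqrt\gamma$ | yes |
| PMGT-KatyushaX | $n+n^{3/4}\sqrt\kappa$ | $(\sqrt n+n^{1/4}\sqrt\kappa)/\sqrt\gamma$ | yes |
| **CAVR (this paper)** | $n+\sqrt\kappa+n^{3/4}m^{-1/4}\sqrt\kappa$ | $\sqrt{\kappa/\gamma}$ | **no** |

*Table 1: Coefficients of $\log(1/\epsilon)$ in the strongly convex case. Logarithmic factors are hidden in the third column only. Section 5 separates the constants that are merged in $\kappa$.*

### 2.2 Stochastic Sum-of-Nonconvex Optimization

On one machine, the $n^{3/4}\sqrt\kappa$ rate was obtained by placing a variance-reduced solver inside an accelerated proximal loop (Garber et al. 2016; Shalev-Shwartz 2016), and later directly by Katyusha X (Allen-Zhu 2018a). Lin et al. (2023) obtain an analogous rate under average second-order similarity. Lower bounds appear in Zhou and Gu (2019) and, for small condition numbers, in Peng, Tang and Jia (2026).

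We use the following known ideas.

- The outer step is the accelerated hybrid proximal extragradient step of Monteiro and Svaiter (2013).
- The inner iteration is that of Lan (2012), with the SVRG estimator (Johnson and Zhang 2013). Snapshots are updated recursively as in SARAH (Nguyen et al. 2017).
- Small gradients are obtained by accumulating regularizers (Allen-Zhu 2018b). Lan, Ouyang and Zhang (2023) use this device for optimal parameter-free deterministic methods.
- Testing a guess of the strong convexity by restarts goes back to Nesterov (2013). Restarts under general growth are studied by Roulet and d'Aspremont (2017).
- We count random successes and failures in the manner of Cartis and Scheinberg (2018).

Our additions are a checkable stochastic proximal step without logarithmic overhead, the diagnosis of its failures, and an analysis that controls both resources at once.

## 3 Preliminaries

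### 3.1 Notations

Let $N=mn$. The set $X^*$ of minimizers is assumed nonempty. We write $\Delta(x)=F(x)-\min F$, and $\Delta_0=\Delta(w_0)>0$ for a common starting point $w_0\in\operatorname{dom}\psi$. The *curvature* of a pair $(x,x')$ is $\|\nabla f(x)-\nabla f(x')\|/\|x-x'\|$, with $0/0=0$. Constants in $O(\cdot)$ are absolute.

### 3.2 Problem Formulation

The components are differentiable, and an SFO call returns one gradient $\nabla f_{i,j}(x)$. The function $\psi$ is proper, closed and convex, and every agent can evaluate its proximal map.

**Assumption 1.** The function $f$ is convex and $L$-smooth.

**Assumption 2.** For all $x,x'$,
$$\frac1N\sum_{i,j}\|\nabla(f_{i,j}-f_i)(x)-\nabla(f_{i,j}-f_i)(x')\|^2\le\delta^2\|x-x'\|^2.$$

**Assumption 3.** There are positive numbers $\sigma_1\ge\sigma_2\ge\cdots$ such that $\Delta(x)\ge\frac{\sigma_l}2\operatorname{dist}(x,X^*)^2$ whenever $2^{-l}\Delta_0<\Delta(x)\le\Delta_0$.

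These conditions are weaker than those of Liu and Low. Besides Assumption 1, they require that $F$ is $\sigma$-strongly convex and that, for some $\ell_2\ge\ell_1$,
$$-\tfrac{\ell_2}2\|h\|^2\le f_{i,j}(x+h)-f_{i,j}(x)-\langle\nabla f_{i,j}(x),h\rangle\le\tfrac{\ell_1}2\|h\|^2 .$$
Then Assumption 3 holds with $\sigma_l=\sigma$, and Assumption 2 holds with $\delta=\sqrt{\ell_1\ell_2}$. To see the latter, put $g=\nabla f_{i,j}(x+h)-\nabla f_{i,j}(x)$. Cocoercivity for $f_{i,j}+\frac{\ell_2}2\|\cdot\|^2$ gives
$$\|g\|^2\le(\ell_1-\ell_2)\langle g,h\rangle+\ell_1\ell_2\|h\|^2.$$
The first term has nonpositive average because $f$ is convex, and centering within each agent only lowers the second moment.

**Network.** In one round, each agent may send one vector to its neighbors. The gossip matrix $W$ is symmetric, doubly stochastic and positive semidefinite, with gap $\gamma=1-\lambda_2(W)>0$. Let $D$ be the diameter of the graph of its positive entries.

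We replace approximate mixing by exact averaging. Fix a root and find the breadth-first layers once, in $O(D)$ rounds. Passing partial sums toward the root and sending the result back gives every agent an exact average in $2D$ rounds.

Each of these rounds can be a multiplication by $W$. On the way in, each agent $i$ of the active layer inputs its partial sum divided by $\sum_jW_{j,i}$, where $j$ ranges over the next layer toward the root. All other agents input zero. On the way out, receivers rescale the multiple of the result that they receive.

A Chebyshev polynomial $P$ of degree $O(\gamma^{-1/2}\log m)$ satisfies $\|P(W)-\mathbf 1\mathbf 1^\top/m\|_2<1/m$, so $P(W)$ has no zero entry. Hence (Chung, Faber and Manteuffel 1994)
$$D=O(\gamma^{-1/2}\log m).\tag{2}$$

**Sampling.** For $b<n$, let every agent draw a fresh batch $B_i$ of $b$ indices uniformly with replacement, and set
$$\mathrm{Diff}_b(x,x')=\frac1{mb}\sum_{i}\sum_{j\in B_i}\big(\nabla f_{i,j}(x)-\nabla f_{i,j}(x')\big).$$
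For $b\ge n$, let $\mathrm{Diff}_b(x,x')=\nabla f(x)-\nabla f(x')$. One evaluation costs at most $2b$ calls per agent and $2D$ rounds. The estimator is unbiased, and independence gives
$$\mathbb E\|\mathrm{Diff}_b(x,x')-\nabla f(x)+\nabla f(x')\|^2\le\frac{\delta^2}{mb}\|x-x'\|^2.\tag{3}$$
All agents run the same updates on these averages, so they hold identical iterates.

## 4 Analysis of a Certified Proximal Step

The routine Probe receives a point $y$, a curvature guess $H$ and a length $T=2^J$ with integer $J\ge0$. It tries to minimize $F+\frac\lambda2\|\cdot-y\|^2$, using
$$\lambda=H/T^2,\qquad b=\lceil n/T\rceil .$$

**Algorithm 1: AG$(c,g,\phi,M)$**

Set $x_0=z_0=c$, $a_t=t/(8H)$ and $A_t=t(t+1)/(16H)$. For $t=1,\dots,M$:

1. $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$ and $G_t=g+\mathrm{Diff}_b(y_t,c)$.
2. $z_t=\arg\min_z\{a_t\langle G_t,z\rangle+a_t\phi(z)+\frac12\|z-z_{t-1}\|^2\}$.
3. $x_t=(A_{t-1}x_{t-1}+a_tz_t)/A_t$.
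4. Give the pair $(x_t,y_t)$ the *score* $\|\mathrm{Diff}_b(x_t,y_t)\|/\|x_t-y_t\|$.

Return $x_M$.

**Algorithm 2: Probe$(y,H,T)$**

1. Set $c_0=y$, $g_0=\nabla f(y)$ and $\phi_0=\psi+\frac\lambda2\|\cdot-y\|^2$.
2. For phases $s=0,\dots,J$:
   - $c_{s+1}=\mathrm{AG}(c_s,g_s,\phi_s,2^{14+J-s})$;
   - $g_{s+1}=g_s+\mathrm{Diff}_{\lceil n2^{-s}\rceil}(c_{s+1},c_s)$;
   - $\phi_{s+1}=\phi_s+\frac32\,4^s\lambda\|\cdot-c_{s+1}\|^2$.
3. With $c=c_{J+1}$, compute
$$x^+=\arg\min_x\{\langle\nabla f(c),x\rangle+\phi_0(x)+H\|x-c\|^2\},\qquad r=\nabla f(x^+)-\nabla f(c)-2H(x^+-c).$$
4. If $\|r\|\le\frac\lambda2\|x^+-y\|$, return ACCEPT with $x^+$ and $v=r-\lambda(x^+-y)$.
5. Otherwise compute the exact curvature of $(x^+,c)$ and of the highest-scoring pair from step 2. Return STEEP if either exceeds $H/2$, and NOISY if not.

Each $\phi_s$ is $\psi$ plus an isotropic quadratic, so every minimization above is one proximal map of $\psi$.

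**Theorem 4.1.** *Let Assumptions 1 and 2 hold and put $\lambda_*=2^{20}\delta/\sqrt N$. A probe costs $O(n+T)$ SFO calls per agent and $O(DT)$ rounds. For every input:*

*(a) ACCEPT implies $v\in\partial F(x^+)$ and $\|v+\lambda(x^+-y)\|\le\frac\lambda2\|x^+-y\|$.*

*(b) STEEP implies $H<2L$.*

*(c) NOISY has probability at most $1/100$ if $\lambda\ge\lambda_*$, and never occurs if $T=1$.*

**Remark 4.2.** Part (b) holds however large the noise is, and part (c) holds however wrong $H$ is. This is what allows the two guesses to be corrected separately.

## 5 CAVR

### 5.1 The Algorithm

CAVR runs in stages. Each stage is an accelerated proximal method that moves only on accepted probes. Three rules adjust its parameters.

**Curvature.** STEEP raises $H$. The guess is lowered once per stage, so that it can follow the local geometry.

**Batch size.** NOISY halves $T$, which enlarges both the batch and the proximal weight. ACCEPT doubles $T$.

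**Growth.** A guess $\hat\sigma$ determines the length of a stage. The stage produces a computable measure $\rho$ of nonstationarity, and $\hat\sigma$ is lowered when $\rho$ fails to halve.

**Algorithm 3: CAVR**

Take $w_0$ and any $L_0>0$, for example $L_0=1$. Set $H=L_0$, $T=1$ and $\hat\sigma=\bar\rho=\infty$. For stages $k=0,1,\dots$:

1. Set $x=z=w_k$ and $A=0$.
2. Repeat the following until $A\ge1/\mu$:
   - Set $\mu=\min\{H,\hat\sigma\}$, $T\leftarrow\min\{T,\sqrt{H/\mu}\}$ and $\lambda=H/T^2$.
   - Let $a>0$ solve $\lambda a^2=A+a$. Call Probe$(y,H,T)$ at $y=(Ax+az)/(A+a)$.
   - On STEEP, set $H\leftarrow4H$. On NOISY, set $T\leftarrow T/2$.
   - On ACCEPT, set $x\leftarrow x^+$, $z\leftarrow z-av$, $A\leftarrow A+a$ and $T\leftarrow2T$.
3. Output $w_{k+1}=x$ and set $\rho_k=\mu\max\{\|x-w_k\|,\|z-w_k\|\}$.
4. If $\rho_k\le\bar\rho/2$, the stage *passes*: set $\bar\rho\leftarrow\rho_k$ and $\hat\sigma\leftarrow4\hat\sigma$. Otherwise it *fails*: set $\hat\sigma\leftarrow\mu/4$.
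5. Set $H\leftarrow H/4$.

All finite values of $H,\hat\sigma,\mu,\lambda$ lie in the grid $L_04^{\mathbb Z}$. Thus $T$ is always a power of two, it is at least $1$ by Theorem 4.1(c), and $\mu\le\lambda\le H$ at every probe.

### 5.2 Main Theorem

For $\epsilon\in(0,1/2]$, define
$$\Lambda=\lceil\log_2(1/\epsilon)\rceil,\qquad\mathcal S=\sum_{l=1}^\Lambda\sigma_l^{-1/2},\qquad\Gamma=1+\Big|\log\frac L{L_0}\Big|+\Big|\log\frac{L_0}{\sigma_\Lambda}\Big|.$$
The algorithm receives none of $L,\delta,\sigma_l,\gamma,\epsilon$.

**Theorem 5.1.** *Let Assumptions 1–3 hold. On every run of CAVR, the values $F(w_k)$ are nonincreasing, and all agents hold a point with $\Delta(w_k)\le\epsilon\Delta_0$ after*
$$O\big(D(\sqrt L\,\mathcal S+\Lambda+\Gamma)\big)$$
*communication rounds. For every $p\in(0,1)$, with probability at least $1-p$, the number of SFO calls per agent up to that time is*
$$O\Big(\big(\sqrt L+n^{3/4}m^{-1/4}\sqrt\delta\big)\mathcal S+n\big(\Lambda+\Gamma+\log\tfrac1p\big)\Big).$$

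Substituting $\sigma_l=\sigma$, $\delta=\sqrt{\ell_1\ell_2}$ and (2) gives the direct comparison.

**Corollary 5.2.** *Under the assumptions of Liu and Low, CAVR reaches $\Delta(w_k)\le\epsilon\Delta_0$ with an expected number of SFO calls per agent of*
$$O\Big(\Big(n+\sqrt{\frac L\sigma}+\frac{n^{3/4}(\ell_1\ell_2)^{1/4}}{m^{1/4}\sqrt\sigma}\Big)\log\frac1\epsilon+n\Gamma\Big).$$
*On every run, the number of rounds is*
$$O\Big(\frac{\log m}{\sqrt{1-\lambda_2(W)}}\Big(\Big(1+\sqrt{\frac L\sigma}\Big)\log\frac1\epsilon+\Gamma\Big)\Big).$$

If $f$ itself is $\sigma$-strongly convex and $L_0$ is the curvature of any two distinct points, then $\Gamma=1+\log(L/\sigma)$. If the constants are known, the terms in $\Gamma$ can be removed (Remark B.5).

**Corollary 5.3.** *Let Assumptions 1 and 2 hold, and suppose every $x$ with $F(x)\le F(w_0)$ is within distance $B$ of $X^*$. Then Theorem 5.1 holds with $\sigma_l=2^{1-l}\Delta_0/B^2$, so that $\mathcal S=O(B/\sqrt{\epsilon\Delta_0})$.*

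Assumption 3 is immediate for these $\sigma_l$, and $\mathcal S$ is a geometric sum. The unchanged algorithm therefore treats general convex objectives, with no logarithm in the leading terms.

CAVR also improves on the rate given by the global constants whenever the problem is better conditioned near its solution.

**Theorem 5.4.** *Let Assumptions 1 and 2 hold, and let $F$ be strongly convex with minimizer $x^*$. Suppose that on some ball around $x^*$, Assumptions 1 and 2 hold with constants $L'>0$ and $\delta'$, and $\Delta(x)\ge\frac{\sigma'}2\|x-x^*\|^2$ with $\sigma'>0$. Let $\mathcal R(\epsilon)$ and $\mathcal Q(\epsilon)$ be the rounds and the SFO calls per agent used to reach $\Delta(w_k)\le\epsilon\Delta_0$. Then, almost surely,*
$$\limsup_{\epsilon\to0}\frac{\mathcal R(\epsilon)}{\log(1/\epsilon)}=O\Big(D+D\sqrt{\frac{L'}{\sigma'}}\Big),\qquad\limsup_{\epsilon\to0}\frac{\mathcal Q(\epsilon)}{\log(1/\epsilon)}=O\Big(n+\sqrt{\frac{L'}{\sigma'}}+\frac{n^{3/4}}{m^{1/4}}\sqrt{\frac{\delta'}{\sigma'}}\Big).$$

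For $\psi=0$ and twice continuously differentiable $f$, the ratio $L'/\sigma'$ can be taken arbitrarily close to the condition number of $\nabla^2f(x^*)$.

**Remark 5.5 (optimality).** Two lower bounds for linear-span methods apply when the condition numbers exceed an absolute constant.

- On any graph, if a local gradient takes time $1$ and a round takes time $\tau$, then time $\Omega(\sqrt{L/\sigma}(1+D\tau)\log(1/\epsilon))$ is necessary (Scaman et al. 2017). Taking $f_{i,j}=f_i$ places their instance in our class with $\delta=0$.
- A $\sigma$-strongly convex average of $N$ components with mean-squared smoothness $\delta$ requires $\Omega(N+N^{3/4}\sqrt{\delta/\sigma}\log(1/\epsilon))$ calls in total (Zhou and Gu 2019). These instances are in our class when $\delta\le L$. Division by $m$ gives our term in $\delta$.

For $\delta\le L$, each term that is polynomial in $1/\sigma$ is therefore optimal for span methods under Assumptions 1–3. We do not claim optimality of the term $n(\Lambda+\Gamma)$.

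## 6 Proof Sketch of Theorem 5.1

Inside a probe, each phase reduces the distance to its regularized minimizer by a large constant factor, while the regularization grows only fourfold. The snapshot moves with the iterate, so the sampling errors form a convergent series. The final residual is thus small unless some visited pair has curvature above $H$.

When $\lambda\ge\lambda_*$, a score has error of order at most $\lambda\sqrt T$, while $H=\lambda T^2$. The scores therefore locate a pair of high curvature if one exists, and one exact check confirms it.

Outside the probes, the analysis is deterministic apart from one count. An accepted probe raises $\sqrt A$ by about $\lambda^{-1/2}$ and uses about $D\sqrt{H/\lambda}$ rounds. The rounds per unit of progress therefore do not depend on $\lambda$. The number of data passes does depend on $\lambda$, but Theorem 4.1(c) gives $\lambda$ a downward drift above $\lambda_*$. Finally, a stage can fail only when $\mu$ is at least a constant multiple of the true growth constant, so stages never become too long.

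## 7 Conclusions and Future Work

We have shown that decentralized sum-of-nonconvex problems admit communication independent of $n$ together with computation that improves with $m$. Neither gain requires knowledge of the problem constants.

The results are theoretical, and the absolute constants are large and unoptimized. The method uses exact averaging on a static graph, and it does not itself detect when a prescribed function gap has been reached. A version for time-varying networks, where the certificates would have to tolerate consensus error, remains open.

---

Appendix A analyzes one probe, Appendix B proves Theorem 5.1, and Appendix C proves Theorem 5.4.

## A Theoretical Analysis for One Probe

Call a pair *flat* if its curvature is at most $H$. We never assume $H\ge L$ in this appendix.

### A.1 Supporting Lemma

**Lemma A.1.** *Let $\phi$ be proper, closed and $\alpha$-strongly convex, and let $u$ minimize $\Phi=f+\langle g-\nabla f(c),\cdot\rangle+\phi$. Suppose $\mathrm{Diff}_b(x,x')$ has variance at most $\nu^2\|x-x'\|^2$, where $\nu^2M^3\le4H^2$. Let $\chi_t$ indicate that the first $t$ pairs of AG$(c,g,\phi,M)$ are flat. Then*
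$$\mathbb E\big[\chi_M\|x_M-u\|^2\big]\le\frac{32H}{\alpha M^2}\|c-u\|^2.$$

*Proof.* Put $\tilde f=f+\langle g-\nabla f(c),\cdot\rangle$, $\zeta_t=G_t-\nabla\tilde f(y_t)$ and $R=\|c-u\|$. Define
$$\Psi_t=A_t(\Phi(x_t)-\Phi(u))+\tfrac12\|z_t-u\|^2,\qquad\Psi_0=R^2/2.$$
Terms multiplied by $A_0=0$ are omitted.

Suppose $(x_t,y_t)$ is flat. By convexity,
$$\tilde f(x_t)-\tilde f(y_t)-\langle\nabla\tilde f(y_t),x_t-y_t\rangle\le\langle\nabla f(x_t)-\nabla f(y_t),x_t-y_t\rangle\le H\|x_t-y_t\|^2.$$
We have $x_t-y_t=\frac{a_t}{A_t}(z_t-z_{t-1})$ and $Ha_t^2/A_t\le1/4$. Convexity of $\tilde f$ and $\phi$ then gives
$$A_t\Phi(x_t)\le A_{t-1}\Phi(x_{t-1})+a_t\big[\tilde f(u)+\langle\nabla\tilde f(y_t),z_t-u\rangle+\phi(z_t)\big]+\tfrac14\|z_t-z_{t-1}\|^2.$$
Optimality of $z_t$ gives
$$a_t\big[\langle G_t,z_t-u\rangle+\phi(z_t)-\phi(u)\big]\le\tfrac12\|z_{t-1}-u\|^2-\tfrac12\|z_t-u\|^2-\tfrac12\|z_t-z_{t-1}\|^2.$$
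Adding these and using $-a_t\langle\zeta_t,z_t-z_{t-1}\rangle\le a_t^2\|\zeta_t\|^2+\frac14\|z_t-z_{t-1}\|^2$, we obtain
$$\Psi_t\le Y_t:=\Psi_{t-1}-a_t\langle\zeta_t,z_{t-1}-u\rangle+a_t^2\|\zeta_t\|^2.$$

Whether or not the pair is flat, $Y_t\ge0$, because $\Psi_{t-1}\ge\frac12\|z_{t-1}-u\|^2$. Hence $\chi_t\Psi_t\le\chi_{t-1}Y_t$ always holds. Since $\chi_{t-1}$ is determined before $\zeta_t$ is drawn,
$$\mathbb E[\chi_t\Psi_t]\le\mathbb E[\chi_{t-1}\Psi_{t-1}]+a_t^2\nu^2\,\mathbb E[\chi_{t-1}\|y_t-c\|^2].$$

We show by induction that $\mathbb E[\chi_t\Psi_t]\le R^2$. The point $y_t$ is a fixed convex combination of $z_0,\dots,z_{t-1}$. The hypothesis therefore gives $\mathbb E[\chi_{t-1}\|y_t-u\|^2]\le2R^2$, and so $\mathbb E[\chi_{t-1}\|y_t-c\|^2]\le6R^2$. Summing the recursion yields
$$\mathbb E[\chi_t\Psi_t]\le\frac{R^2}2+6R^2\,\frac{\nu^2M^3}{64H^2}\le R^2.$$
Finally, $\Psi_M\ge\frac\alpha2A_M\|x_M-u\|^2$ and $A_M\ge M^2/(16H)$. ∎

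### A.2 Proof of Theorem 4.1

**Cost.** There are fewer than $2^{15}T$ inner iterations, each with two evaluations of $\mathrm{Diff}_b$, and $bT\le n+T$. The snapshot updates have total batch size at most $2n+J+1$. At most five exact gradients are needed besides.

**Parts (a) and (b).** Let $\Phi_0=f+\phi_0$. Optimality of $x^+$ gives $r\in\partial\Phi_0(x^+)$, which proves (a). No pair has curvature above $L$, which proves (b).

**Part (c).** Put $\omega=\delta/(\lambda\sqrt N)\le2^{-20}$. If $T=1$, all differences are exact and we take $\omega=0$ instead. By (3), we may use $\nu^2=\omega^2\lambda^2T$. Every phase has $M\le2^{14}T$, so $\nu^2M^3\le4\lambda^2T^4=4H^2$.

*Step 1: the phases contract.* Let $e_s=g_s-\nabla f(c_s)$, so $e_0=0$. Let $u_s$ minimize $\Phi_s=f+\langle e_s,\cdot\rangle+\phi_s$. The function $\phi_s$ is $4^s\lambda$-strongly convex.

Write $|X|_s=(\mathbb E[\mathbf 1_s\|X\|^2])^{1/2}$, where $\mathbf 1_s$ indicates that all pairs of phases $0,\dots,s-1$ are flat. These seminorms are nonincreasing in $s$. Put $E_s=|c_s-u_s|_s$ and $R=E_0=\|y-u_0\|$.

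Applying Lemma A.1 conditionally on the past gives, with $\eta=2^{-23/2}$,
$$|c_{s+1}-u_s|_{s+1}\le\eta E_s,\qquad|c_{s+1}-c_s|_{s+1}\le2E_s.$$
The sample used for $g_{s+1}$ is drawn after $\mathbf 1_{s+1}$ is determined. Thus (3) gives
$$|e_{s+1}-e_s|_{s+1}\le2^{1+s/2}\omega\lambda E_s.$$

Adding to $\Phi_s$ a quadratic centered at $c_{s+1}$ cannot move the minimizer farther from $c_{s+1}$. Changing the linear term then moves it by at most $\|e_{s+1}-e_s\|/(4^{s+1}\lambda)$. Therefore $E_{s+1}\le(\eta+\omega)E_s$. Since $\eta+\omega\le q:=1/2500$, we have $E_s\le q^sR$.

*Step 2: a small subgradient.* Optimality of $u_J$ gives
$$\xi:=-e_J-\sum_{s=1}^J3\cdot4^{s-1}\lambda(u_J-c_s)\in\partial\Phi_0(u_J).$$
By Step 1, $|e_J|_{J+1}\le3q\lambda R$ and $|u_J-c_s|_{J+1}\le2q^sR/(1-q)$. Hence
$$|\xi|_{J+1}\le\Big(3q+\frac{6q}{(1-q)(1-4q)}\Big)\lambda R\le10q\lambda R,\qquad H|c-u_J|_{J+1}\le4^J\lambda\eta q^JR\le q\lambda R.$$

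*Step 3: the residual.* Suppose $(x^+,c)$ is flat, and put $h=x^+-c$ and $h'=c-u_J$. Then $\langle r,h\rangle\le-H\|h\|^2$ and $\|r\|\le3H\|h\|$. Monotonicity of $\partial\Phi_0$ gives $\langle r-\xi,h+h'\rangle\ge0$, so
$$H\|h\|^2\le3H\|h\|\|h'\|+\|\xi\|(\|h\|+\|h'\|).$$
Separating the cases $\|h\|\le\|h'\|$ and $\|h\|>\|h'\|$ yields $H\|h\|\le3H\|h'\|+2\|\xi\|$. Thus $\|r\|\le9H\|h'\|+6\|\xi\|$.

Let $\mathcal F$ be the event that all pairs, including $(x^+,c)$, are flat. By Step 2,
$$\big(\mathbb E[\mathbf 1_{\mathcal F}\|r\|^2]\big)^{1/2}\le69q\lambda R\le\lambda R/36.$$
So the event $\mathcal F\cap\{\|r\|>\lambda R/3\}$ has probability at most $1/144$, also when $R=0$.

If $\|r\|\le\lambda R/3$, strong convexity gives $\|x^+-u_0\|\le R/3$. Then $\|x^+-y\|\ge2R/3$, and the probe accepts.

*Step 4: the diagnosis.* By Chebyshev's inequality and a union bound, the probability that some score differs from the curvature of its pair by more than $H/4$ is at most
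$$2^{15}T\cdot16\nu^2/H^2\le2^{-21}.$$
Suppose all scores are this accurate and $\mathcal F$ fails. Either $(x^+,c)$ has curvature above $H$, or the highest score exceeds $3H/4$ and its pair has curvature above $H/2$. In both cases the answer is not NOISY.

Consequently NOISY has probability at most $1/144+2^{-21}<1/100$. For $T=1$ the probe is deterministic, so this probability is zero. ∎

## B Theoretical Analysis of CAVR

Let $\hat\sigma_k$ be the growth guess during stage $k$, and let $H_k,\mu_k$ be the values at its last probe. Write $\Delta_k=\Delta(w_k)$ and $R_k=\operatorname{dist}(w_k,X^*)$.

By Theorem 4.1(b), we always have $H\le\bar H:=\max\{L_0,8L\}$. An accepted probe changes $A$ to $A^+=A+a=\lambda a^2$, so
$$A^+\ge\frac1\lambda,\qquad\sqrt{A^+}-\sqrt A\ge\frac a{2\sqrt{A^+}}=\frac1{2\sqrt\lambda}.\tag{4}$$
A stage thus contains finitely many STEEP and ACCEPT answers. Since NOISY halves $T\ge1$, every stage ends.

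Call stage $k$ *short* if $\mu_k=H_k$, and *long* otherwise. By (4), an acceptance with $\lambda=\mu$ ends the stage. This has two consequences.

- In a short stage, all probes have $T=1$, and exactly one is accepted.
- In a long stage, all accepted probes have $\mu=\mu_k=\hat\sigma_k$.

Until the first STEEP, steps 4 and 5 preserve $H\le\hat\sigma$. After it, $H<8L$ forever. Hence
$$H_k<8L\quad\text{in every long stage.}\tag{5}$$

### B.1 Results for the Outer Loop

**Lemma B.1.** *In stage $k$, all values of $x,y,z$ are within $3R_k$ of the projection of $w_k$ on $X^*$. Moreover,*
$$\Delta_{k+1}\le\Delta_k,\qquad\rho_k\le4\mu_kR_k,\qquad\Delta_{k+1}\le\rho_kR_{k+1}+\rho_k^2/\hat\sigma_k.$$

*Proof.* Consider an accepted probe, and put $h=x^+-y$ and $z^+=z-av$. For $u\in\operatorname{dom}\psi$, the subgradient inequality gives
$$\begin{aligned}A^+F(x^+)-AF(x)-aF(u)&\le A^+\langle v,h\rangle+a\langle v,z-u\rangle\\&=\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2+\frac{A^+}{2\lambda}\big(\|v+\lambda h\|^2-\lambda^2\|h\|^2\big).\end{aligned}$$
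Index the acceptances of the stage by $t$. Summing and using Theorem 4.1(a) gives
$$A_t(F(x_t)-F(u))+\tfrac12\|z_t-u\|^2+\tfrac38\sum_{s\le t}A_s\lambda_s\|h_s\|^2\le\tfrac12\|w_k-u\|^2.\tag{6}$$
The choice $u=w_k$ proves $\Delta_{k+1}\le\Delta_k$.

Now let $u$ be the projection of $w_k$ on $X^*$. Then (6) gives $\|z_t-u\|\le R_k$ and
$$A_s\|h_s\|=a_s\sqrt{A_s\lambda_s}\,\|h_s\|\le2a_sR_k.$$
Since $A_t(x_t-u)=\sum_{s\le t}\big(a_s(z_{s-1}-u)+A_sh_s\big)$, we get $\|x_t-u\|\le3R_k$. This proves the localization and the bound on $\rho_k$.

At the end of the stage, $A\ge1/\mu_k$, and (6) gives $A\Delta_{k+1}\le\langle w_k-z,w_k-u\rangle$. Therefore
$$\Delta_{k+1}\le\rho_kR_k\le\rho_k(R_{k+1}+\rho_k/\mu_k).$$
This is the last claim for a long stage. In a short stage, $z=w_k-v/\mu_k$ with $v\in\partial F(w_{k+1})$. Then $\|v\|\le\rho_k$, and so $\Delta_{k+1}\le\rho_kR_{k+1}$. ∎

Let $K_l=\inf\{k:\Delta_k\le2^{-l}\Delta_0\}$ and $K=K_\Lambda$. It suffices to bound the cost of stages $0,\dots,K-1$.

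**Lemma B.2.** *On every run, $K=O(\Lambda+\Gamma)$ and $\sum_{k<K,\ k\text{ long}}\mu_k^{-1/2}=O(\mathcal S)$.*

*Proof.* Fix $l\le\Lambda$. For $k<K_l$, Assumption 3 gives $R_k^2\le2\Delta_k/\sigma_l$. Lemma B.1 and Young's inequality then yield
$$\rho_k^2\le\frac{32\mu_k^2\Delta_k}{\sigma_l}\quad(k<K_l),\qquad\Delta_{k+1}\le2\rho_k^2\Big(\frac1{\sigma_l}+\frac1{\hat\sigma_k}\Big)\quad(k+1<K_l).\tag{7}$$

*The growth guess stays large.* Stage $0$ passes. For $0<k<K_l$, let $j<k$ be the most recent passing stage. Then $\mu_k\le\hat\sigma_k\le4\hat\sigma_j$ and $\Delta_k\le\Delta_{j+1}$. With $\theta=\mu_k/\sigma_l$, (7) gives
$$\rho_k^2\le64(\theta^2+4\theta)\rho_j^2.$$
So stage $k$ passes if $\theta\le2^{-11}$. A failure therefore leaves $\hat\sigma>2^{-13}\sigma_l$, and a pass only raises $\hat\sigma$. It follows that
$$\hat\sigma_k\ge2^{-13}\sigma_l\quad(k\le K_l).\tag{8}$$

*Counting passes.* After any stage $j<K_l$, we have $\bar\rho\le2\rho_j$. Suppose the $t$-th subsequent pass occurs at a stage $k$ with $k+1<K_l$. Then $\rho_k\le2^{1-t}\rho_j$, and (7) and (8) give
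$$2^{-l}\Delta_0<\Delta_{k+1}\le2^{15}\rho_k^2/\sigma_l\le2^{22}4^{-t}(\mu_j/\sigma_l)^2\Delta_j.$$
Thus the number of passes among stages $j,\dots,K_l-1$ is
$$O\big(\log(2+\mu_j/\sigma_l)+\log(2^l\Delta_j/\Delta_0)\big).\tag{9}$$

*Counting stages.* Each pass multiplies $\hat\sigma$ by $4$, and each failure divides it by at least $4$. After the first failure, $\hat\sigma\le\bar H$. Taking $l=\Lambda$ and $j=0$ in (9) gives $O(\Lambda+\Gamma)$ passes. By (8), there are at most $O(\Gamma)$ more failures than passes. Hence $K$ is finite and $K=O(\Lambda+\Gamma)$.

Finally, consider the stages $k\in[K_{l-1},K_l)$, for which $2^l\Delta_k/\Delta_0\le2$. Fix a grid value $\mu$, and let $j$ be the first long stage in this range with $\mu_j=\hat\sigma_j=\mu$. The same count, started at $j$, shows that only $O(\log(2+\mu/\sigma_l))$ stages remain before $K_l$. The possible values of $\mu$ are spaced by factors of $4$ and are at least $2^{-13}\sigma_l$. The range therefore contributes
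$$O\Big(\sigma_l^{-1/2}\sum_{t\ge0}(1+t)2^{-t}\Big)=O(\sigma_l^{-1/2})$$
to the sum. Adding over $l$ completes the proof. ∎

Let $P_{\rm A},P_{\rm S},P_{\rm N}$ count the ACCEPT, STEEP and NOISY answers in stages $0,\dots,K-1$, and let $P$ be their total.

**Lemma B.3.** *On every run, $P_{\rm S}=O(\Lambda+\Gamma)$ and $P_{\rm N}\le P_{\rm A}$. The lengths of the $P$ probes satisfy $\sum T=O(\sqrt L\,\mathcal S+\Lambda+\Gamma)$.*

*Proof.* The guess $H$ is multiplied by $4$ at each STEEP, is divided by $4$ once per stage, and never exceeds $\bar H$. Hence $P_{\rm S}\le K+\log_4(\bar H/L_0)$.

The variable $T$ starts at $1$, stays at least $1$, and increases only by doubling on ACCEPT. Each NOISY halves it. Tracking $\log_2T$ and $T$ gives, respectively,
$$P_{\rm N}\le P_{\rm A},\qquad\sum_{\rm NOISY}T\le2\sum_{\rm ACCEPT}T.$$

In short stages, $T=1$. In a long stage, (4) shows that the acceptances other than the last satisfy
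$$\sum\lambda^{-1/2}\le2\mu_k^{-1/2}.\tag{10}$$
The last acceptance has $\lambda\ge\mu_k$. So the accepted probes of the stage have total length at most $3\sqrt{H_k/\mu_k}$.

A STEEP probe in this stage has $T\le1+\sqrt{H/\mu_k}$, and these probes use distinct values $H\in\{H_k/4,H_k/16,\dots\}$. Their total length is at most their number plus $\sqrt{H_k/\mu_k}$. Now apply (5) and Lemma B.2. ∎

Call a probe *unlucky* if it returns NOISY although $\lambda\ge\lambda_*$. Let $U_t$ be the number of unlucky probes among the first $t$.

**Lemma B.4.** *There is a deterministic $P_0=O(\sqrt{\lambda_*}\,\mathcal S+\Lambda+\Gamma)$ such that $P\le P_0+2U_P$ on every run.*

*Proof.* Let $\bar\lambda$ be the least grid value that is at least $\max\{\lambda_*,\sigma_\Lambda\}$. Assign to each probe the height $\max\{0,\log_4(\lambda/\bar\lambda)\}$. The first height is $O(\Gamma)$. Between consecutive probes, the height changes as follows.

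- NOISY multiplies $\lambda$ by $4$. This raises the height, by one, only if the probe was unlucky.
- STEEP multiplies $\lambda$ by $4$ and raises the height by at most one.
- The last acceptance of a stage changes $\lambda$ to $\max\{\lambda/16,\mu^{\rm new}\}$, where $\mu^{\rm new}\le4\mu\le4\lambda$. The height rises by at most one.
- Any other acceptance has $\lambda\ge4\mu$ and divides $\lambda$ by $4$. If $\lambda>\bar\lambda$, the height drops by one.

Heights are nonnegative. So at most $O(\Gamma)+U_P+P_{\rm S}+K$ non-final acceptances have $\lambda>\bar\lambda$.

By (10) and Lemma B.2, the number of non-final acceptances with $\lambda\le\bar\lambda$ is $O(\sqrt{\bar\lambda}\,\mathcal S)$. This is $O(\sqrt{\lambda_*}\,\mathcal S+\Lambda)$, because $\sqrt{\sigma_\Lambda}\,\mathcal S\le\Lambda$. There are $K$ final acceptances. The claim follows from $P\le P_{\rm S}+2P_{\rm A}$. ∎

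### B.2 Proof of Theorem 5.1

Monotonicity is part of Lemma B.1. By Theorem 4.1, the algorithm uses $O(D\sum T)$ rounds and $O(nP+\sum T)$ calls per agent. Lemma B.3 bounds $\sum T$, which proves the communication claim.

Conditionally on the past, each probe is unlucky with probability at most $1/100$. Hence $\mathbb Ee^{U_t}\le(1+(e-1)/100)^t$, and Markov's inequality gives
$$\Pr(U_t\ge t/4)\le e^{-t/5}.\tag{11}$$
If $P\ge2P_0$, then Lemma B.4 forces $U_P\ge P/4$. For any integer $t\ge2P_0$, a union bound over the value of $P$ gives
$$\Pr(P\ge t)\le\sum_{t'\ge t}e^{-t'/5}\le6e^{-t/5}.$$
Thus $P=O(P_0+1+\log(1/p))$ with probability at least $1-p$, and $\mathbb EP=O(P_0+1)$. Since $n\sqrt{\lambda_*}=2^{10}n^{3/4}m^{-1/4}\sqrt\delta$, the SFO bound follows, both with high probability and in expectation. ∎

**Remark B.5 (known constants).** Suppose $F$ is $\sigma$-strongly convex and $L,\delta,\sigma$ are known. Fix $\lambda=\max\{\sigma,\min\{\lambda_*,2L\}\}$. Let $T\ge1$ be the least power of two with $H=\lambda T^2\ge2L$, and keep these values throughout.

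By Theorem 4.1, each probe accepts with probability at least $0.99$. By (4), $O(\sqrt{\lambda/\sigma})$ acceptances give $A\ge2/\sigma$, and then (6) shows that the gap has halved. Restarting at that point gives the bounds of Corollary 5.2 in expectation, without the terms in $\Gamma$.

## C Extension to Local Constants

We prove Theorem 5.4. Let $\mathcal U$ be the ball in its statement and $\sigma$ the global strong convexity constant. If some $\Delta_k$ is zero, there is nothing to prove. Otherwise Theorem 5.1 gives $w_k\to x^*$, and (8) gives $\hat\sigma\ge2^{-13}\sigma$ at all times.

**The probes become local.** Call a probe *relevant* if $T>1$ or $H\ge2L'$. A relevant probe has
$$\min\{2L',2^{-13}\sigma\}\le\lambda\le H\le\bar H,$$
so only finitely many parameter pairs $(H,T)$ are relevant.

Fix such a pair and one of the finitely many choices of sample indices. The points generated in steps 1–3 of Probe are continuous functions of $y$, and all of them equal $x^*$ when $y=x^*$. Hence there is a neighborhood $\mathcal U'$ of $x^*$ such that a relevant probe with $y\in\mathcal U'$ stays in $\mathcal U$ for every choice of samples.

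The proof of Theorem 4.1 uses $L$ and $\delta$ only at pairs of generated points. So parts (b) and (c) hold with $L'$ and $\delta'$ for relevant probes with $y\in\mathcal U'$. They hold trivially for the other probes, which have $T=1$ and $H<2L'$. By Lemma B.1, there is a stage $k_0$ from which on every $y$ lies in $\mathcal U'$ and every $w_k$ lies in $\mathcal U$.

**The guesses recover.** After stage $k_0$, the guess $H$ increases only when $H<2L'$, and it is divided by $4$ once per stage. So eventually $H<8L'$ holds permanently.

Passes occur infinitely often, because $\hat\sigma$ is bounded below. After the first pass beyond $k_0$, the argument for (8) applies with $\sigma'$. Each later failure leaves $\hat\sigma>2^{-13}\sigma'$, and each pass multiplies $\hat\sigma$ by $4$. So eventually $\hat\sigma\ge2^{-13}\sigma'$ holds permanently.

**The count restarts.** Choose a passing stage $k_1$ at which both bounds have become permanent. From $k_1$ on, (5), (7) and (8) hold with $L'$ and $\sigma_l\equiv\sigma'$. Redefine a probe to be unlucky if it returns NOISY with $y\in\mathcal U'$ and $\lambda\ge\lambda_*':=2^{20}\delta'/\sqrt N$.

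The proofs of Lemmas B.2–B.4 now apply from stage $k_1$. The values of $H,T,\hat\sigma$ at that stage, and the probes before it, contribute only additive terms independent of $\epsilon$. Thus, for a finite random $Z$ independent of $\epsilon$,
$$\sum T\le O\big((1+\sqrt{L'/\sigma'})\Lambda\big)+Z,\qquad P\le O\big((1+\sqrt{\lambda_*'/\sigma'})\Lambda\big)+Z+2U_P.$$

Inequality (11) remains valid for the new definition of unlucky. By the Borel–Cantelli lemma, almost surely $U_t<t/4$ for all large $t$, so the term $2U_P$ can be absorbed into the left side. Substituting into $\mathcal R(\epsilon)=O(D\sum T)$ and $\mathcal Q(\epsilon)=O(nP+\sum T)$, dividing by $\log(1/\epsilon)$ and letting $\epsilon\to0$ proves the theorem. ∎
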